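# Dense Coils Without Dominant Coordinates via Moving Markers and Rotated Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Record snakes in the hypercube $Q_n$ spend most of their steps in a few coordinates, and so do the layered constructions that give the best asymptotic bounds. We show that positive density does not require this. For all sufficiently large $n$, we construct an induced cycle of length at least $2^{n-1300}$ in which any $n-1300$ consecutive steps flip distinct coordinates. Its length is optimal up to a constant factor, and its run length up to an additive constant. A second construction starts from Taylor's computer-verified paths in $Q_{20}$. For all sufficiently large $n$, it gives an induced cycle of length at least $\frac{17}{48}2^n$ that is invariant under cyclic shifts of the coordinates and uses every coordinate equally often. Single-track codes of spread two therefore reach the best published asymptotic density for unrestricted snakes.

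## 1 Introduction

The hypercube $Q_n$ is the graph on $\mathbb F_2^n$ whose edges join vectors at Hamming distance one. Its induced paths are called *snakes* and its induced cycles *coils*. Kautz (1958) proposed them as Gray codes that detect an error. Their maximum length is $\Theta(2^n)$ (Evdokimov, 1969).

Orland et al. (2026) classify their record snakes by the *dimension-crossing vector* (DCV), the sorted list of how often each coordinate is flipped, and by its largest entry $d_{\max}$. These vectors are very uneven. The length-191 snake they print in $Q_9$ has DCV $(39,38,35,29,26,9,9,4,2)$. All 131 of their record classes have $d_{\max}\ge39$, although the mean entry is about 21. In Taylor's (2026) asymptotic construction, twenty coordinates carry more than $99.999\%$ of the steps in every dimension.

We ask how even a long coil can be, in two senses.

*Balance* is global: a coil of length $L$ should use each coordinate $L/n$ times.

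*Run length* is local: a coordinate should rest for a long time after each flip. This is hard to reconcile with being induced. Layered constructions avoid chords by staying inside parallel copies of a small cube, and such a path must repeat a coordinate within a bounded number of steps.

We prove one theorem for each.

**Theorem 1 (Long runs).** *For all sufficiently large $n$, $Q_n$ has a coil of length $L\ge2^{n-1300}$ in which any $n-1300$ consecutive steps flip distinct coordinates. In particular, $d_{\max}\le L/(n-1300)$.*

**Theorem 2 (Exact balance).** *Let $\kappa=928503/2621440>17/48$. For all sufficiently large $n$, $Q_n$ has a coil $(v_0,\dots,v_{L-1})$ with $L\ge(\kappa-o(1))2^n$ such that $n\mid L$ and $v_{i+L/n}$ is the cyclic shift of $v_i$ by one coordinate, for every $i$. In particular, its DCV is $(L/n,\dots,L/n)$.*

The two theorems concern different coils. Theorem 1 needs no computation, and we have not optimized its constants. Theorem 2 uses Taylor's finite family of paths as a cited input. It matches his constant $\kappa$ and does not increase it. Deleting a vertex from either coil gives a snake.

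**Table 1.** Cycles of positive density in $Q_n$, for large $n$.

| construction | induced | length $L$ | $d_{\max}/L$ | run length |
|---|---|---|---|---|
| Goddyn and Gvozdjak (2003) | no | $2^n$ | $\le1/(n-3\log_2n)$ | $\ge n-3\log_2n$ |
| Taylor (2026) | yes | $\ge\frac{17}{48}2^n$ | $\ge1/21$ | $\le20$ |
| **Theorem 1** | yes | $\ge2^{n-1300}$ | $\le1/(n-1300)$ | $\ge n-1300$ |
| **Theorem 2** | yes | $\ge\frac{17}{48}2^n$ | $1/n$ | $\le20$ |

Section 4 proves Theorem 1 and Section 5 proves Theorem 2. They can be read independently.

## 2 Related Work

Abbott and Katchalski (1991) obtained coils of density $77/256$, and Taylor (2026) raised this to $\kappa$. Byrnes, Harley and Spinu (2026) showed that the asymptotic density is bounded away from $1/2$. Balance and run length are classical requirements for Gray codes; see Mütze (2023). The closest precedent for Theorem 1 is the Hamilton cycle of Goddyn and Gvozdjak (2003) in Table 1, which covers the whole cube but is not induced. The circuit codes with long bit runs of Byrnes (2018) need only contain one repetition-free stretch, whereas we constrain every stretch.

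Etzion and Paterson (1996) constructed near-optimal single-track Gray codes. Hiltgen and Paterson (2001) introduced single-track circuit codes, and Hood et al. (2015) searched for them in small dimensions. To our knowledge, no positive-density family of coils was known that is single-track or has run length tending to infinity.

Several ingredients are standard. Locating a position by a logarithmic-length marker that the data must avoid goes back to Gilbert (1960), and Berkowitz and Kopparty (2016) combine markers with error-correcting codes and Gray orderings. Concatenating the rotations of one path is the usual route to single-track codes. The layering in Section 5.1 is Evdokimov's, in the form used by Taylor.

## 3 Run Length and Balance

We write $d(x,y)$ for Hamming distance and identify a set of coordinates with its indicator vector.

**Definition 1 (Run length).** The *run length* of a cycle in $Q_n$ is the largest $r$ such that any $r$ consecutive steps flip distinct coordinates.

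Run length $n$ forces the sequence of flipped coordinates to have period $n$, so the cycle closes after $2n$ steps. Every longer cycle thus has run length at most $n-1$.

**Definition 2 (Single-track coil).** A coil is *single-track* if the $n$ cyclic binary sequences read off its coordinates are shifts of one another.

The coil of Theorem 2 is single-track. We use two known facts about Hamilton paths.

- **(H1)** Any two vertices of opposite parity in a hypercube are the ends of a Hamilton path (Simmons, 1978).
- **(H2)** The vertices of a finite connected graph can be listed, with any two distinct vertices prescribed as first and last, so that consecutive vertices are at graph distance at most three (Karaganis, 1968).

Throughout, $n$ is sufficiently large.

## 4 Building Even Coils: A Moving Marker

We arrange most coordinates on a circular tape. A marker travels around the tape, and each coordinate is flipped once per lap. The marker overwrites about $\log_2n$ bits, which a checksum recovers. This gives $\Omega(2^n/n)$ induced cycles of length about $2n$, with no edges between them. We then pass from one cycle to the next by omitting a few flips.

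Let $N$ be the largest integer with $N\equiv7\pmod{14}$ and $20N+820\le n$. Then $20N>n-1100$. Put
$$K=\lceil\log_2N\rceil+19.$$
We use $20N$ *tape coordinates*, a *type register* of 124 coordinates and a *jump register* of 696 coordinates. All other coordinates stay zero.

### 4.1 Orbits

**Cells.** Divide the tape into $N$ *cells*, indexed by $\mathbb Z_N$. Each cell has 17 *clock* coordinates, numbered by $\mathbb Z_{17}$, and three *conditional* coordinates. For $z\in\mathbb F_2^{20N}$, the *value* $s_i(z)\in\{0,1\}$ is the parity of cell $i$.

Call $z$ *admissible* if no $K-18$ cyclically consecutive cells all have value 1. Since $N2^{-(K-18)}\le1/2$, at least half of all vectors are admissible.

**Checksum.** Cut $\mathbb Z_N$ into intervals of length $K$ or $K+1$. For $0\le j\le K$, the $j$th bit of the *checksum* of $z$ is the sum modulo 2 of the values of all cells in position $j$ of their interval. Any $K$ consecutive cells contribute to distinct bits. Their values are therefore determined by the checksum and the remaining values.

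The *address* of $z$ is the vector in $\mathbb F_2^N$ formed by clock coordinate 0 of every cell. Reserve two disjoint sets of $K+1$ address positions, called *check blocks* 0 and 1.

**Tracks.** Partition the tape coordinates into 122 *tracks*. For each $j\in\mathbb Z_{17}$ and each residue modulo 7, one track consists of clock coordinate $j$ of all cells with that residue. These 119 tracks form seven *groups* of 17. The other three tracks consist of the first, second and third conditional coordinates of all cells.

A cell meets each track at most once. Let $\operatorname{syn}(z)\in\mathbb F_2^{122}$ list the parities of $z$ on the tracks.

**Definition 3 (States).** A *state* is a pair $(z,\chi)$, where $z$ is admissible, $\chi\in\{0,1\}$, and check block $\chi$ of the address of $z$ holds the checksum of $z$. Its *type* is the 124-bit word $(\chi,\operatorname{syn}(z),\pi)$, with $\pi$ chosen to make the weight even.

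**The schedule.** Fix a state and write $s_i=s_i(z)$. A coordinate $c$ of cell $i$, where $0\le i<N$, has *due time*
$$t_c=\begin{cases}i-3&\text{if }c\text{ is a clock coordinate},\\ i-K&\text{if }c\text{ is conditional and }s_i=0,\\ i&\text{if }c\text{ is conditional and }s_i=1.\end{cases}$$
For $p\in\mathbb Z$, define $P_p(z)\in\mathbb F_2^{20N}$ by
$$P_p(z)_c=z_c+\lceil(p-t_c)/N\rceil\pmod2.$$
This has period $2N$ in $p$. The vectors $P_p(z)$ and $P_{p+1}(z)$ differ exactly in the coordinates with $t_c\equiv p\pmod N$, which we call *due* at $p$. Since 17 and 3 are odd and 20 is even,
$$s_i(P_p(z))=\begin{cases}0&i=p,\ p+1,\ p+2,\\ 1&i=p+3,\dots,p+K-1,\\ s_i&\text{otherwise}.\end{cases}\tag{1}$$

**Phases.** *Phase $p$* is a path from $P_p(z)$ to $P_{p+1}(z)$, including both ends. The *reading* of one of its vertices $x$ is $\operatorname{syn}(x+z)$. On the conditional tracks, the reading of $P_p(z)$ is $(\mu,\mu,\mu)$ for some bit $\mu$. Put
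$$\lambda=4\mu+2s_p+s_{p+K}\in\{0,\dots,7\}.$$
The phase flips the clock coordinates of cell $p+3$ in the cyclic order $2\lambda,2\lambda+1,\dots,2\lambda+16$, with two possible interruptions.

1. After the second clock flip, if $s_p=1$, it flips the conditional coordinates of cell $p$ in order.
2. After the fourth clock flip, if $s_{p+K}=0$, it flips those of cell $p+K$ in order.

A phase has between 17 and 23 steps. The $2N$ phases form a closed walk, the *orbit* of the state. We call the vertices $P_p(z)$ *boundary* vertices and the others *interior* vertices.

The next lemma shows that a vertex reveals its phase up to a bounded error. Call $x\in\mathbb F_2^{20N}$ *marked at $p$* if:

- cells $p+7,\dots,p+K-1$ have value 1;
- at least two of the cells $p,\dots,p+6$ have value 0;
- outside cells $p,\dots,p+K+3$, its values agree with those of some admissible vector.

By (1), every vertex of phase $p$ is marked at $p$.

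**Lemma 1.** *If $x$ and $x'$ are marked at $p$ and $p'$, and $d(x,x')\le1$, then $p$ and $p'$ are at cyclic distance at most 6 in $\mathbb Z_N$.*

*Proof.* The values differ in at most one cell. By symmetry, assume $s_i(x)\ge s_i(x')$ for all $i$. Then $x$ has value 1 throughout both $R=[p+7,p+K-1]$ and $R'=[p'+7,p'+K-1]$.

If these intervals were disjoint, $R'$ would contain at least $(K-7)-11=K-18$ consecutive cells outside $[p,p+K+3]$. This contradicts admissibility, so $R\cup R'$ is an interval of ones in $x$.

If $p$ and $p'$ were at distance at least 7, this interval would contain $[p,p+6]$ or $[p',p'+6]$. But $x$ has a zero in the first by definition, and in the second because $x'$ has two. ∎

The readings remove the remaining error. Let $h_p$ be the clock part of the reading of $P_p(z)$. It does not depend on $z$ and is constant on each group. Moreover, $h_{p+1}$ arises from $h_p$ by complementing group $p+3\bmod7$. So $h_{p+7}$ is the complement of $h_p$, and $h_p$ cycles through 14 distinct vectors.

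The sequence of readings along a phase thus depends only on $(p\bmod14,\lambda)$. We call it a *lane*.

**Lemma 2.** *The reading of a boundary vertex $P_p(z)$ determines $p\bmod14$. The reading of an interior vertex is not a boundary reading, and it determines $(p\bmod14,\lambda)$ and the position within the phase. Two readings at distance one are consecutive on a lane.*

*Proof.* The first claim was noted above. The clock part of an interior reading is $h_p$ plus a nonempty proper arc of $\mathbb Z_{17}$, starting at $2\lambda$ and placed in group $p+3$. That is its only nonconstant group.

Consider the clock parts of two interior readings, with parameters $(p,\lambda)$ and $(p',\lambda')$. If $p\not\equiv p'\pmod7$, they differ in at least two groups. If $p'\equiv p+7\pmod{14}$, they differ in at least six. If $p\equiv p'\pmod{14}$ and they are within distance one, then the arcs have equal or adjacent starting points. No two of $0,2,\dots,14$ are adjacent in $\mathbb Z_{17}$, so $\lambda=\lambda'$. Interiors of different lanes are therefore at distance at least two.

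Each lane is an induced path. Indeed, its clock flips are distinct, each interruption consists of three distinct flips, and the interruptions are separated by two clock flips.

Distinct boundary readings are at distance at least three. Finally, suppose a boundary reading is adjacent to an interior one. They must differ in the clock part, so the arc has length 1 or 16 and the conditional parts agree. The boundary reading is then the first or last vertex of that lane, respectively. ∎

**Proposition 1.** *Every orbit is an induced cycle. Orbits of distinct states of the same type are at distance at least two.*

*Proof.* Let $x$ and $x'$ lie on the orbits of states $(z,\chi)$ and $(z',\chi)$ of the same type, with $d(x,x')\le1$. We show that $z=z'$ and that $x,x'$ occupy equal or consecutive positions.

Since $\operatorname{syn}(z)=\operatorname{syn}(z')$, the two readings are at distance $d(x,x')$. By Lemma 2 they lie on a common lane. So we can choose phases $p,p'$ containing $x,x'$, both congruent modulo 14 to the phase of that lane. Lemma 1 and $7\mid N$ give $p\equiv p'\pmod N$. As $N$ is odd, $p\equiv p'\pmod{2N}$.

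Suppose first that $x=x'$. If this is an interior vertex, both orbits use the same lane and position, and we undo the same flips in both. In either case we obtain $P_q(z)=P_q(z')$ for some $q$. Clock due times do not depend on the state, so $z$ and $z'$ have the same address, and hence the same checksum. By (1), their values agree outside $K$ consecutive cells, so they agree everywhere. All due times then coincide, and $z=z'$.

Now suppose $d(x,x')=1$. One of the two vertices, say $x'$, is interior. Let $x''$ be the neighbor of $x'$ in its phase that has the same reading as $x$. Let $i\in\{p,p+3,p+K\}$ be the cell changed between $x'$ and $x''$.

We claim that $s_i(x)=s_i(x'')$. If $x$ is interior, it has the same lane and position as $x''$, and by (1) these determine the values of all three cells. If $x$ is a boundary vertex, the step is a clock flip. Then $i=p+3$, and this cell has value 1 at the start of phase $p$ and 0 at its end, on every orbit.

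Hence $s_i(x)\ne s_i(x')$, so the coordinate in which $x$ and $x'$ differ lies in cell $i$. It also lies in the same track as the coordinate in which $x''$ and $x'$ differ. Thus $x=x''$, and the first case applies. ∎

### 4.2 Ordering the states

**Definition 4 (Moves).** A *move at cell $i$* leads from a state $(z,\chi)$ to a state $(z',\chi')$ such that $\Delta=z+z'$ is contained in cell $i$ and:

- **(M1)** if $s_i(z)=0$, then $\Delta$ contains no conditional coordinate;
- **(M2)** if $s_i(z)=1$ and $s_i(z')=0$, then $\Delta$ contains all three.

We will carry out a move by omitting the flips in $\Delta$. Condition (M1) ensures that these flips are about to happen. Condition (M2) protects coordinates whose due time becomes earlier.

A *toggle* changes clock coordinates 0 and 1 of one cell. It satisfies both conditions, preserves all values and flips one address bit.

**Lemma 3.** *There is a cyclic sequence of distinct states, of even length at least $2^{20N-K-5}$, in which a move leads from each state to the next. Some two consecutive moves are at cells $i$ and $i+1$, in that order.*

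*Proof.* Let $\mathcal Y$ be the set of admissible vectors with zero address. Toggles identify the admissible vectors with pairs $(y,a)$, where $y\in\mathcal Y$ and $a$ is an address. So $|\mathcal Y|\ge2^{19N-1}$.

*A walk through $\mathcal Y$.* Join $y,y'\in\mathcal Y$ if they differ only in one cell $i$, and giving that cell value 1 preserves admissibility. This graph is connected: we can change the values to zero one at a time, and then adjust each cell separately.

Each edge $yy'$ can be traversed, in either direction, by at most three changes that obey (M1) and (M2) and stay in $\mathcal Y$. Let $U$ be the conditional triple of cell $i$.

1. If $s_i(y)=0$, change clock coordinate 1. The value is now 1.
2. Change the cell to agree with $y'$ if $s_i(y')=1$, and with $y'+U$ otherwise.
3. In the latter case, change $U$.

Walk twice around a spanning tree in this way. This gives a closed walk $(y_t)$ of even length that visits all of $\mathcal Y$. A vector $y$ is visited only along tree edges whose ends agree with $y$ outside one common cell. There are fewer than $2^{19}N$ such edges, so $y$ is visited at most $N^2$ times.

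Give the first visit to each $y$ the one-bit *label* 0. Label each later visit by 1 followed by a serial number of $2\lceil\log_2N\rceil$ bits.

*Addresses.* Besides the check blocks, reserve two disjoint *label blocks*, numbered 0 and 1, and three further address positions. Two of these, $\alpha$ and $\beta$, belong to consecutive cells $i$ and $i+1$.

Put $\chi_t=t\bmod2$. Let $A_t$ be the subcube of addresses in which check block $\chi_t$ holds the checksum of $y_t$ and label block $\chi_t$ begins with the label of visit $t$. Every $a\in A_t$ gives a state $((y_t,a),\chi_t)$. The labels ensure that different visits give disjoint sets of states.

The subcubes $A_t$ and $A_{t+1}$ constrain disjoint positions. Using the third spare position, choose $b_t\in A_t\cap A_{t+1}$ that vanishes at $\alpha$ and $\beta$ and has weight congruent to $t$ modulo 2.

During visit $t$, start at $b_{t-1}$ and toggle $\alpha$, then $\beta$. By (H1), follow a Hamilton path of the quarter of $A_t$ where both these bits are 1, ending at $b_t+\alpha+\beta$. Toggle $\alpha$, then $\beta$, to reach $b_t$. Finally, change $(y_t,\chi_t)$ to $(y_{t+1},\chi_{t+1})$ while keeping the address.

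Every step is a move, and each visit uses an even number of distinct states. The first visit to each $y$ uses at least $2^{N-(K+1)-1-2}$ states. The total is at least $2^{19N-1}\cdot2^{N-K-4}$. ∎

### 4.3 From orbits to one coil

We follow each orbit in Lemma 3 for roughly one or two laps, a stretch we call a *stay*, and then *jump* to the next orbit.

**Stays.** A move from $z$ to $z'$ at cell $i$ leaves the first orbit at $P_p(z)$ and enters the second at $P_{p+4}(z')$, where $p\equiv i-3\pmod N$. A stay between moves at cells $i$ and $i'$ must therefore last $i'-i-4$ phases modulo $N$. Choose its duration in $[N-3,2N-4]$.

The total number of phases, counting four per jump, is a multiple of $N$. By Lemma 3, some stay has duration $N-3$. Lengthen it to $2N-3$ if necessary, so that the total is a multiple of $2N$ and the walk closes.

During a stay, the type register holds the type of the state. The jump register is all zeros or all ones, alternating from one stay to the next.

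Call a vertex with its jump register deleted a *shadow*. Distinct types are at distance at least two, and each stay omits part of its orbit. So Proposition 1 gives:

> **(S)** The shadows of the stays are induced paths at pairwise distance at least two. In particular, the shadows of all their endpoints are at pairwise distance at least two.

**Jumps.** Consider a move at cell $i$, with $p\equiv i-3\pmod N$. Only the conditional coordinates of cell $i$ can change due time. For them, $\lceil(p+4-t_c)/N\rceil$ is the same for $t_c=i$ and for $t_c=i-K$. Hence
$$P_{p+4}(z')=P_{p+4}(z)+\Delta.$$
By (M1), every coordinate of $\Delta$ is due for $z$ at one of the times $p,\dots,p+3$. So the tape coordinates to be flipped are exactly those due at these four times, with $\Delta$ omitted.

They lie in the eleven cells $p,\dots,p+6$ and $p+K,\dots,p+K+3$. These cells and the type register make up the 344 *local* coordinates of the jump.

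Let $w$ be the 348-bit word consisting of $p\bmod7$ in three bits, the initial local coordinates, and a bit making the weight even. Put $X=(w,\bar w)\in\mathbb F_2^{696}$. All such vectors have weight 348, and distinct ones are at distance at least four. The jump has three parts.

1. Take the jump register to $X$ along a shortest path.
2. Flip the local coordinates that have to change, treating cells $p,p+1,p+2$ last.
3. Flip the other 348 coordinates of the jump register.

No coordinate is flipped twice in a jump. At every moment, either cells $p,p+1,p+2$ or cells $p+4,p+5,p+6$ all have value 0. So the tape is marked at $p$ throughout the jump.

*Proof of Theorem 1.* We check three properties of the closed walk formed by the stays and jumps.

*It is a coil.* By (S), there are no repetitions or chords among the stays. Each jump is a shortest path and so is induced.

An inner vertex of a jump has a nonconstant jump register. It can be adjacent to a stay vertex only if it is the first or last inner vertex and the two have the same shadow. By (S), that stay vertex is its neighbor on the walk.

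Suppose that inner vertices $v,v'$ of different jumps satisfy $d(v,v')\le1$. By (S), their shadows are not both shadows of endpoints of stays. So one of them, say $v$, is in part 2 of its jump and has jump register $X$. The register of $v'$ then has weight between 347 and 349. It lies on a monotone chain through the corresponding vector $X'$, so it is within distance one of $X'$. Thus $d(X,X')\le2$, which forces $X=X'$.

The positions of the two jumps now agree modulo 7, and hence modulo $N$ by Lemma 1. So the jumps have the same local coordinates, with the same initial contents. The other coordinates of a shadow do not change during a jump. The two initial shadows are therefore within distance one, contradicting (S).

*It has long runs.* Number the phases consecutively along the periodically repeated walk. Assign each tape flip in a jump to the phase in which it was due. We claim that successive flips of a tape coordinate are at least $N$ phases apart.

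This is clear for clock coordinates. A conditional coordinate of cell $i$ is flipped either *early*, in a phase $i-K+jN$, or *late*, in a phase $i+jN$. The value $s_i$ of the current state changes only just after a phase congruent to $i$. So an early flip is never followed by a late flip $K$ phases later. A late flip followed by an early flip $N-K$ phases later would require $s_i$ to change from 1 to 0 just after the late flip. But (M2) omits that flip. This proves the claim.

A jump mixes only four phases. So between successive flips of a tape coordinate, the walk performs all flips assigned to some $N-7$ consecutive phases. The same holds for register coordinates, which are flipped only in jumps and at most once per jump.

Such an interval of phases meets at most one jump, and that jump alters the schedule of only one cell. Every tape coordinate is due once in $N$ phases, and at most 23 are due at a time. So the interval contains at least $20N-7\cdot23-20$ flips. The run length is therefore at least $20N-180>n-1300$.

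*It is long.* Each stay has at least $N$ steps, and $2^K<2^{20}N$. By Lemma 3,
$$L\ge N\,2^{20N-K-5}>2^{20N-25}>2^{n-1300}.\qquad∎$$

## 5 Building Even Coils: Rotated Regions

We find a connected region that contains almost a $1/n$ fraction of the cube and whose cyclic shifts are pairwise nonadjacent. We fill it with one snake and connect the $n$ shifted copies.

### 5.1 Filling a region

Let $g(0),\dots,g(2^k-1)$ be the binary reflected Gray code of $Q_k$. We use the following results from Taylor (2026, Sections 4.1, 4.3, 4.4 and 4.6). The first is computer-verified. The second builds on work of Glagolev and Evdokimov (1970).

- **(T1)** $Q_{20}$ contains distinct *roots* $r_0,r_1$ and *tips* $t_0,\dots,t_5$ with the following property. For each root $r$ and tip $t$ there are snakes $I_r(t)$ and $O_r(t)$ with ends $r$ and $t$, such that every $I$-snake meets every $O$-snake exactly in their common ends. The twenty snakes with $t\ne t_5$ have $\kappa2^{20}$ vertices on average.
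- **(T2)** The pairs $\{g(2j-1),g(2j)\}$, for $1\le j<2^{k-1}$, have a coloring $c(j)\in\mathbb Z_5$ such that no edge of $Q_k$ joins two distinct pairs of the same color.

By (T1), $t_5$ lies only on the snakes that end there. Set
$$\ell=\lceil8\log_2n\rceil,\qquad q=2\ell+5,\qquad k=2q,\qquad m=20+k=O(\log n).$$

**Proposition 2.** *There are $\beta_{\rm in},\beta_{\rm out}\in Q_m$, at distance at least two, with the following property. Let $W\subseteq Q_{n-m}$ induce a connected graph, and let $w_{\rm in},w_{\rm out}\in W$ be distinct. Then $Q_m\times W$ contains a snake $S$ from $(\beta_{\rm in},w_{\rm in})$ to $(\beta_{\rm out},w_{\rm out})$ such that:*

1. *$S$ has at least $(1-3\cdot2^{-q})\,\kappa\,2^m|W|$ vertices;*
2. *for $*\in\{{\rm in},{\rm out}\}$ and every $w\in Q_{n-m}\setminus\{w_*\}$, no vertex of $S$ other than $(\beta_*,w_*)$ is within distance one of $(\beta_*,w)$.*

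*Proof.* Write $Q_m=Q_{20}\times Q_k$. We call the elements of $W$ *sites* and the copies of $Q_{20}$ *layers*.

*One snake per site.* Let $C\subset Q_k$ be the subcube spanned by the lowest $q$ coordinates. The Gray code lists $C$ first, $C+e_q$ next and $C+e_{k-1}$ last.

Write $C=Q_4\times Q_{2\ell+1}$. Let $f_1,\dots,f_4$ be the unit vectors of $Q_4$, and let $e=(1,0,\dots,0)\in Q_{2\ell+1}$. A site of parity $\varepsilon\in\{0,1\}$ has *entrance* $(f_{1+2\varepsilon},0)$ and *exit* $(f_{2+2\varepsilon},e)$ in $C$. Define $i_0$ and $i_1$ by
$$g(i_0)=\text{entrance}+e_q,\qquad g(i_1)=\text{exit}+e_{k-1}.$$
Since $g(i)$ has the parity of $i$, the index $i_0$ is even and $i_1$ is odd.

Fix $\xi\in\mathbb Z_2$ and $\eta\in\mathbb Z_5$, the same for all sites. For $i_0\le i\le i_1$, place an $I$-snake in layer $(g(i),w)$ if $i+\varepsilon$ is even, and an $O$-snake otherwise. Its root and tip have indices
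$$\lfloor i/2\rfloor+\varepsilon+\xi\pmod2,\qquad c(\lceil i/2\rceil)+\varepsilon+\eta\pmod5,$$
except that the *end layers* $i_0$ and $i_1$ use the tip $t_5$.

Adjacent layers carry opposite families, so by (T1) they are joined exactly at a shared root or tip. End layers are pairwise nonadjacent. Adjacent layers in different sites share neither root nor tip.

Within a site, $\lfloor i/2\rfloor$ has the parity of $g(i)$ with its lowest bit deleted. So adjacent layers share a root exactly when their indices are $2j$ and $2j+1$. By (T2), they share a tip exactly when their indices are $2j-1$ and $2j$.

Each site thus carries one snake, ending at $t_5$ in its two end layers, and no edge joins different snakes. A site has at least $2^k-3\cdot2^q$ other occupied layers, half from each family. Averaging over $(\xi,\eta)$ gives a choice with as many vertices as claim 1 requires.

*Joining the sites.* All further vertices lie in $\{t_5\}\times C\times W$, and we omit $t_5$ from the notation. The layers over $C$ are empty. So such a vertex has a neighbor on the site snakes only if it is the entrance or exit of its site, and that neighbor is the corresponding end of the snake.

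By (H2), list the sites from $w_{\rm in}$ to $w_{\rm out}$ so that consecutive sites are joined by shortest paths in $W$ of length at most three. Call these paths *links*. Two links *conflict* if they come within Hamming distance one. The initial sites of conflicting links are within distance seven, so each link conflicts with at most $n^7$ others.

As colors, use the vectors $(1,v,\bar v)\in Q_{2\ell+1}$. There are at least $n^8$ of them, all of weight $\ell+1$. Reserve two colors $u_{\rm in}$ and $u_{\rm out}$. Color the links greedily with the rest, so that conflicting links get different colors. Add a one-site link of color $u_{\rm in}$ arriving at $w_{\rm in}$, and one of color $u_{\rm out}$ leaving $w_{\rm out}$.

For a link of color $u$, add the vertices $(0,u,w)$ for all $w$ on the link. In each site, add two *ramps*. The first runs from the entrance $(f_j,0)$ to $(f_j,u)$, where $u$ is the color of the arriving link. The second runs from the exit $(f_{j+1},e)$ to $(f_{j+1},u')$, where $u'$ is the color of the leaving link. Both only change zeros to ones.

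Ramps in equal or adjacent sites use different $f_j$, so they are at distance at least two. The same holds for different links, since distinct colors have equal weight.

A link vertex $(0,u,w)$ is adjacent to a ramp only if the ramp contains some $(f_j,u,w)$. By weight, that is the last vertex of the ramp. The ramp's own link then has color $u$ and contains $w$, so it is the same link.

The union is therefore one snake $S$. Put $\beta_*=(t_5,0,u_*)$. Claim 2 follows from the same adjacency check, because each reserved color is used only at its own site. ∎

### 5.2 Choosing and connecting the regions

Index the coordinates by $\mathbb Z_n$, and let $\sigma$ be the shift $(\sigma x)_{j+1}=x_j$. Let $B=\{0,\dots,m-1\}$ hold the factor $Q_m$. Choose $h$ coprime to $n$ with $m\le h\le n-m$, which is possible because $\varphi(n)>2m$.

Put $s=\lfloor n^{1/4}\rfloor$. Choose $A\subset\mathbb Z_n$ of size $s$ such that $A$, $A+h$, $B$ and $B+h$ are pairwise disjoint and
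$$|A\cap(A+i)|\le1\qquad(i\ne0).$$
A greedy choice works, since each step excludes $O(s^3+m)$ elements. Define
$$F_i(x)=\sum_{j\in A+i}x_j,\qquad T(x)=\max_{i\ne0}\sum_{j\in(A+i)\setminus(A\cup B)}x_j,$$
with sums taken in $\mathbb Z$, and let
$$U=\{x:F_0(x)\ge T(x)+m+3\}.$$
Membership in $U$ does not depend on the coordinates in $B$, so $U=Q_m\times W$ for some $W\subseteq Q_{n-m}$.

**Lemma 4.** *The set $W$ is connected, and $|U|\ge(1-o(1))2^n/n$. If $x$ is within distance one of $\sigma^iU$, then $F_i(x)>F_j(x)$ for all $j\ne i$. In particular, the $n$ shifts of $U$ are at pairwise distance at least two.*

*Proof.* Raising a bit in $A$, or lowering a bit outside $A$, preserves membership in $W$. So every site is connected to the indicator of $A$.

For $i\ne0$ we have $F_i\le T+m+1$, and thus $F_0-F_i\ge2$ on $U$. One flip changes this difference by at most one. Shifting proves the claim about $\sigma^iU$.

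Now take $x$ uniformly at random. By symmetry, $F_0$ is a largest $F_i$ with probability at least $1/n$. Hence $\Pr(F_0\ge T)\ge1/n$.

The variable $F_0$ is binomial with parameters $(s,1/2)$ and is independent of $T$. By Hoeffding's inequality, it is within $\sqrt{s\ln n}$ of $s/2$ except with probability at most $2n^{-2}$. Uniformly for $j$ in this range,
$$\frac{\Pr(F_0=j+m+3)}{\Pr(F_0=j)}=\prod_{l=0}^{m+2}\frac{s-j-l}{j+l+1}=1+O\!\left(\frac{\log^{3/2}n}{\sqrt s}\right)=1+o(1).$$
Condition on $T$ and sum over the $j\ge T$ in this range. This gives $\Pr(x\in U)\ge(1-o(1))(n^{-1}-2n^{-2})$. ∎

*Proof of Theorem 2.* Choose a coordinate $b$ outside $A$, $A+h$, $B$ and $B+h$. The indicators $w_{\rm in}$ of $A$ and $w_{\rm out}$ of $A\cup\{b\}$ both lie in $W$. Proposition 2 and Lemma 4 give a snake $S\subseteq U$ with at least $(\kappa-o(1))2^n/n$ vertices. Call its ends $x_{\rm in}$ and $x_{\rm out}$.

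Define a path $R$ from $x_{\rm out}$ to $\sigma^hx_{\rm in}$ in four parts.

1. Write $\beta_{\rm in}$ on $B+h$.
2. Fill $A+h$ with ones.
3. Clear $A$.
4. Clear $b$ and $B$.

No coordinate is flipped twice, so $R$ is induced. Every $y\in R$ has $F_0(y)=s$ or $F_h(y)=s$. For $i\notin\{0,h\}$ we have $F_i(y)\le2m+3<s-1$. Also, $F_h=0$ during part 1 and $F_0=0$ during part 4. Consequently:

> **(R)** If $y\in R$ and $F_i(y)\ge s-1$, then either $i=0$ and $y$ has $\beta_{\rm out}$ on $B$, or $i=h$ and $y$ has $\beta_{\rm in}$ on $B+h$.

Suppose an inner vertex $y$ of $R$ is within distance one of a vertex $v$ of $\sigma^iS$. By Lemma 4, $F_i(y)$ is the largest score of $y$, so it equals $s$. By (R) and claim 2 of Proposition 2, $v$ is $x_{\rm out}$ or $\sigma^hx_{\rm in}$. Thus $vy$ is an edge of $R$.

Next, suppose $y\in R$ and $y'\in\sigma^jR$ are within distance one, with $j\ne0$. Choose $i$ with $F_i(y)=s$. Then $F_i(y')\ge s-1$. By (R), the distinct residues $i$ and $i-j$ are $0$ and $h$ in some order. So on $B+i$, one of $y,y'$ has $\beta_{\rm in}$ and the other has $\beta_{\rm out}$. This is impossible, since these words are at distance at least two.

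Because $h$ generates $\mathbb Z_n$, the paths
$$S,\ R,\ \sigma^hS,\ \sigma^hR,\ \dots,\ \sigma^{(n-1)h}S,\ \sigma^{(n-1)h}R$$
form one closed walk. By Lemma 4 and the last two paragraphs, it is a coil. Its length is $L\ge(\kappa-o(1))2^n$, and $\sigma^h$ advances it by $L/n$ steps. Renaming coordinate $jh$ as $j$ turns $\sigma^h$ into the shift by one coordinate. ∎

## 6 Conclusion

Uneven coordinate use is not needed for positive density. In large dimensions, a coil can use all coordinates equally often at the best published asymptotic density. At a smaller constant density, it can follow a shortest path for $n-O(1)$ steps from each of its vertices.

We leave two questions open. Can one coil of positive density be single-track and also have run length $n-O(1)$? And must coils whose run length tends to infinity be less dense, by a constant factor, than the longest coils?
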